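# The least favourable noise for spectral clustering in the degree-corrected distribution-free model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The degree-corrected distribution-free model specifies the mean of each edge weight but only bounds its variance, by $\gamma\theta_i\theta_j$. We ask how strong the signal must be for the spectral algorithm nDFA to withstand every noise obeying this bound. Put $\sigma^2=\gamma\theta_{\max}\|\theta\|_1$. For two opposed factions, the worst-case threshold on the signal eigenvalue lies between $\sigma$ and $1.022\sigma$, although the noise can have norm $2\sigma$. We characterize the degree sequences for which it equals $\sigma$. They include all those with $\theta_{\max}\le2\theta_{\min}$, and for them a single noisy row is least favourable. With equal degrees, no variance profile gives a smaller eigenvector overlap or a larger error rate than Wigner noise. Retaining all $K$ directions of a full-rank model is harder. With equal degrees and variances at most one, the exact threshold is $2\sqrt{n-n_{\min}}$, and the least favourable noise leaves the smallest community noiseless. We also find this threshold under moderate degree heterogeneity.

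## Introduction

Spectral clustering is a standard way of fitting block models [1, 2]. Qing [3] extended the degree-corrected block model to weighted networks through the Degree-Corrected Distribution-Free Model (DCDFM), and fitted it by a spectral algorithm called nDFA. That analysis uses only that the edge weights are independent and bounded, with variances at most $\gamma\theta_i\theta_j$. In the balanced case it gives consistency when the smallest signal eigenvalue is much larger than $\sigma\sqrt{\log n}$, where
$$\sigma^2=\gamma\theta_{\max}\|\theta\|_1 .$$
The variance condition is an inequality, so it admits a whole family of variance profiles. Which of them is worst for nDFA, and at what signal strength does the algorithm withstand them all?

For equal variances, eigenvectors become informative at the Baik–Ben Arous–Péché transition [4, 5]. For a given unequal profile, the transition is described implicitly by the quadratic vector equation [6] or by Lehner's formula [7, 8]. It has been made explicit for constant row variances [8], for a transformed block model [8, 9] and, by the cavity method, for product profiles [10]. For arbitrary profiles, the perturbation bounds of [11] assume a signal at least nine times the largest row standard deviation. Other estimators have been designed for heavy tails [12] and for unknown profiles [13]. To our knowledge, the best sufficient condition for the plain spectral method that covers the whole family comes from bounding the norm of the noise by $(2+o(1))\sigma$, and the extremal problem has not been studied. The largest variances are not always its solution, because removing noise can make the algorithm fail.

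Our results are as follows.

(a) For two opposed factions and arbitrary $\theta$, the leading eigenvector is informative under every admissible noise once the signal exceeds $(1+\Delta/2)\sigma$. Here $\Delta<0.043$ is an explicit function of $\theta$. When $\theta_{\max}=O(\theta_{\min})$, the worst-case threshold is $(1+o(1))\sigma$ if and only if $\Delta\to0$ (Theorem 1).

(b) We bound the misclassification probability of each node. When $\theta$ is constant, our bounds on the overlap and on this probability are attained by Wigner noise at every signal strength above the threshold (Theorem 2). By contrast, equal variances are the *most* favourable for sample PCA when the average variance is fixed [14].

(c) For $K$ communities, we find the exact worst-case threshold for retaining all $K$ signal directions. This holds for constant $\theta$ and any community sizes, and for heterogeneous $\theta$ under an explicit condition (Theorem 3).

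The passage from random matrices to the quadratic vector equation rests on [7, 8, 15]. The new ingredients are Lemmas 3–6, which are inequalities for that equation valid for all admissible profiles.

***Notations.*** We write $[n]=\{1,\dots,n\}$, $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $x_\pm=\max(\pm x,0)$. Products, reciprocals and inequalities of vectors are entrywise. A subscript set denotes restriction to that set. Leading eigenvalues are those of largest magnitude, whereas $\lambda_{\max}$ is the algebraically largest one. $\Phi$ is the standard normal distribution function. All parameters may depend on $n$, except $K$ and a margin $\eta\in(0,1)$. "With high probability" means with probability $1-o(1)$.

## Degree-Corrected Distribution-Free Model

Let $\mathcal C_1,\dots,\mathcal C_K$ partition $[n]$, with membership matrix $Z$ and smallest size $n_{\min}$. Let $\Theta=\mathrm{diag}(\theta)$ with $\theta>0$, and let $P$ be a real symmetric $K\times K$ matrix. We observe the symmetric matrix
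$$A=\Omega+W,\qquad \Omega=\Theta ZPZ'\Theta .$$
We measure the signal by the eigenvalues of $\Omega$, and do not normalize $P$.

**Definition 1.** The noise $W$ is *admissible* if the $W_{ij}$, $i\le j$, are independent and centred, $|W_{ij}|\le\tau$, and $S_{ij}:=\mathrm{Var}(W_{ij})\le\gamma\theta_i\theta_j$. We call $S$ its *profile*.

The following assumption is in force throughout.

**Assumption 1.** $\sqrt\gamma\,\theta_{\max}\le\tau$ and $\tau\log^2n=o(\sigma)$.

**Remark 1.** The second condition strengthens the sparsity assumption of [3] by logarithmic factors. The first ensures that every profile below the bound is realized by an admissible noise, namely $W_{ij}=\pm\sqrt{S_{ij}}$ with fair signs. All our counterexamples use this noise.

**Remark 2.** In all lemmas and proofs we divide $A$ by $\sigma$ and $\theta$ by $\theta_{\max}$. With $\pi=\theta/\|\theta\|_1$, this gives
$$\theta_{\max}=\sigma=1,\qquad S_{ij}\le\theta_i\pi_j,\qquad \pi_j\le\tau^2,\qquad \tau\log^2n\to0. \tag{1}$$
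We write $\langle u\rangle=\sum_i\pi_iu_i$.

## Algorithm: nDFA

Let $U$ be an orthonormal basis of the column space of $\Omega$. The algorithm nDFA [3] forms the matrix $\hat U$ of the $\mathrm{rank}(P)$ leading eigenvectors of $A$, scales its rows to unit length, and applies $K$-means to the rows.

We study two cases. The *full-rank case*, $\mathrm{rank}(P)=K$, is that of [3]. In the *two-faction case*, $P$ is a positive multiple of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, so that
$$\Omega=\lambda vv',\qquad v_i=\ell_i\theta_i/\|\theta\|,\qquad \ell_i\in\{\pm1\}. \tag{2}$$
Here nDFA returns the signs of the leading unit eigenvector $\hat u$, which we orient so that $v'\hat u\ge0$.

We first describe the spectrum under one given profile. Call a vector $d>0$ a *supersolution at $z$* if $1/d+Sd\le z$. Let $E$ be the infimum of the $z$ that have a supersolution. The all-ones vector shows that $E\le2$.

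**Lemma 1.** *For $z>E$ there is a smallest supersolution $m=m(z)$, and $1/m+Sm=z$. Each $m_i$ is a convergent power series in $1/z$ with nonnegative coefficients and first term $1/z$. Put $f_i=-\frac{d}{dz}\log m_i>0$ and $F=\max_if_i$. Then*
$$f=m\,(1+S(mf)),\qquad z-E\ge\frac1{4zF^2}. \tag{3}$$

*Proof.* Iterate $m\mapsto1/(z-Sm)$ from $0$. The iterates increase and stay below every supersolution. They are power series in $1/z$ whose coefficients are nonnegative and nondecreasing along the iteration. Monotone convergence gives $m$, and differentiation gives the equation for $f$.

For $t>0$ and $d=m(1+tf)$, that equation and $1/m\le z$ give
$$\frac1d+Sd=z-t+\frac{t^2f^2}{m(1+tf)}\le z-t+t^2zF^2 .$$
Take $t=1/(2zF^2)$. ∎

For a probability vector $p$, define
$$g_p(z)=\Big(\sum_ip_im_i(z)\Big)^{-1},\qquad h_p(\lambda)=\inf\{z>E:\ g_p(z)>\lambda\}.$$
The function $g_p$ is smooth and increasing, $g_p(z)\le z$, and $g_p(z)/z\to1$ as $z\to\infty$.

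**Lemma 2.** *For a deterministic unit vector $y$, $p=(y_i^2)$ and $\lambda\ge0$,*
$$\lambda_{\max}(\pm W+\lambda yy')=h_p(\lambda)+o_P(1).$$
*In particular, $\|W\|=E+o_P(1)$.*

*Proof.* We use the following consequence of Corollary 2.3, Theorem 2.4 and Eq. (1.6) of [8]; the last two are due to [15] and [7]. Let $W$ be symmetric with independent centred entries bounded by $\tau\le\log^{-2}n$, and let $\|\mathbb EW^2\|\le1$. Let $X_0$ be deterministic and symmetric. Then, with high probability, $\lambda_{\max}(X_0+W)$ is within $O((\tau\log^2n)^{1/3})$ of
$$\mathcal L=\inf_{M\succ0}\lambda_{\max}\big(X_0+M^{-1}+\mathbb E[WMW]\big).$$

Take $X_0=\lambda yy'$, and let $d(M)$ be the vector of diagonal entries of $M$. The matrix $\mathbb E[WMW]$ has diagonal $Sd(M)$ and off-diagonal entries $S_{ij}M_{ji}$. By Cauchy–Schwarz and (1), the off-diagonal part has absolute row sums, and hence norm, at most $\tau\|M\|$.

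Suppose $M$ gives the value $z$. Put $M_1=(M^{-1}+\sqrt\tau I)^{-1}\preceq M$ and $d=d(M_1)$. Since $\|M_1\|\le\tau^{-1/2}$,
$$\lambda yy'+M_1^{-1}+\mathrm{diag}(Sd)\preceq(z+2\sqrt\tau)I .$$
As $(M_1^{-1})_{ii}\ge1/d_i$, the vector $d$ is a supersolution at $z+2\sqrt\tau$. For every $\tilde z>z+2\sqrt\tau$ we therefore have $m(\tilde z)\le d$ and $\lambda yy'\prec\mathrm{diag}(1/m(\tilde z))$. The last relation says $g_p(\tilde z)>\lambda$. Hence $h_p(\lambda)\le\mathcal L+2\sqrt\tau$.

Conversely, let $z>E$ and $g_p(z)>\lambda$. Take $M=(\mathrm{diag}(1/m)-\lambda yy'+\sqrt\tau I)^{-1}$, which has norm at most $\tau^{-1/2}$. It is the sum of a positive diagonal matrix bounded by $\mathrm{diag}(m)$ and a positive semidefinite matrix of rank at most one. Thus $Sd(M)\le Sm+\tau^{3/2}$, and $\mathcal L\le z+3\sqrt\tau$. Finally, $-W$ has the same profile as $W$. ∎

## Worst-case threshold of nDFA

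By (3), it is enough to show that $F$ stays bounded while $g_p(z)$ exceeds the proposed threshold. For $z>E$, put
$$x=Sm,\qquad \mu=\langle m\rangle,\qquad \delta=z-\mu,\qquad s=\langle mf\rangle .$$
By (1), $x_i\le\theta_i\mu$. So when $\delta>0$ we have $m_i\le1/\delta$, and we set
$$\phi_i=m_i^2\min(x_i/\delta,\theta_i),\qquad \Gamma=\langle\phi\rangle .$$
The next lemma controls $F$ by this single average.

**Lemma 3.** *If $\delta>0$, then $F\le(1+s)/\delta$ and $1/F\ge\delta(1-\Gamma)/2$.*

*Proof.* We have $(S(mf))_i\le\min(Fx_i,\theta_is)$. With (3), this gives the first claim, and then
$$m_if_i\le m_i^2\big(1+\min((1+s)x_i/\delta,\ \theta_is)\big).$$
If $x_i\le\theta_i\delta$, the right side is at most $(1+s)\phi_i+m_i^2$, and $m_i\le1/(z-\delta)=1/\mu$. Otherwise it is at most $(1+s)\phi_i+(1-\theta_i)m_i^2$, and $(1-\theta_i)m_i\le(1-\theta_i)/(z-\theta_i\mu)\le1/\mu$.

In both cases $m_if_i\le(1+s)\phi_i+m_i/\mu$. Averaging gives $(1+s)(1-\Gamma)\le2$, and the second claim follows. ∎

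### Two factions

Let $\bar\theta=\|\theta\|^2/\|\theta\|_1$, and define
$$\Delta=\sum_{i:\,2\theta_i<\bar\theta}\frac{\theta_i}{\|\theta\|_1}\cdot\frac{\theta_i}{\theta_{\max}-\theta_i}\Big(1-\frac{2\theta_i}{\bar\theta}\Big),\qquad T=\Big(1+\frac\Delta2\Big)\sigma .$$
Thus $\Delta=0$ exactly when $\theta_{\min}\ge\bar\theta/2$.

The quantity $\Delta$ is always small. In the units of (1), $\bar\theta=\langle\theta\rangle$. Put $L=2/\bar\theta-1$ and $r_i=\theta_i/(1-\theta_i)$. The $i$-th term of $\Delta$ equals $\pi_i(1-\theta_i)r_i(1-Lr_i)\le\pi_i(1-\theta_i)/(4L)$. Hence
$$\Delta\le\frac{\bar\theta(1-\bar\theta)}{4(2-\bar\theta)}\le\frac{3-2\sqrt2}4,\qquad T<1.022\,\sigma . \tag{4}$$
In this subsection, $g$ and $h$ refer to the weights $p_i=v_i^2=\pi_i\theta_i/\bar\theta$.

**Lemma 4.** *For every admissible profile, $g(z)>T$ implies $1/F\ge\frac15(1-T/g(z))$.*

*Proof.* Put $u=zm-1=xm$, $\zeta=\delta/\mu$ and $w=2\theta/\bar\theta-1$, so that $\langle w\rangle=1$. Using $z\ge g$, we get
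$$Y:=\zeta-\langle wu\rangle-\Delta=z\Big(\mu+\frac1\mu-\frac2g\Big)-\Delta\ge2z\Big(1-\frac Tg\Big)>0 . \tag{5}$$

*Step 1: $\delta>0$.* If $\delta\ge0$, then $u_i\le\theta_i/(1-\theta_i)$ whenever $\theta_i<1$. So $\langle w_-u\rangle\le\Delta$, and
$$0\le\langle w_+u\rangle\le\zeta-Y . \tag{6}$$
Thus $\delta$ never vanishes on the half-line $\{z:g(z)>T\}$. It is positive for large $z$, and hence on the whole half-line.

*Step 2: pointwise bounds.* Let $\chi=z\delta\phi-\zeta u$. Then
$$\zeta-\langle\chi\rangle=z\delta(1-\Gamma). \tag{7}$$
Fix a node and drop its index. We have $0\le u\le\bar u:=\theta/(1+\zeta-\theta)$ and
$$\chi=\min\{u(1+u-\zeta),\ \psi(u)\},\qquad \psi(u)=\frac{\theta\zeta(1+u)^2}{1+\zeta}-\zeta u .$$
We claim that
$$\chi-\zeta\le(2\theta-1)_+(u-\zeta)_+-(u-\zeta)_- , \tag{8}$$
$$\chi\le2\theta\zeta+(2\theta-1)_+u . \tag{9}$$
The function $\psi$ is convex, with $\psi(0)\le\theta\zeta$, $\psi(\zeta)\le\zeta$ and $\psi(\bar u)=\zeta\bar u^2$. If $u\le\zeta$, then $\chi\le u$, which is (8). If $u>\zeta$, convexity reduces (8) to
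$$\zeta\bar u^2\le\zeta+(2\theta-1)_+(\bar u-\zeta).$$
For $\theta\le1/2$ this holds because $\bar u\le2\theta\le1$. For $\theta>1/2$, the identity $\zeta\bar u=\theta-(1-\theta)\bar u$ shows that the right side minus the left side is $(1-\theta)(2\zeta-\bar u+\bar u^2)$. This is nonnegative if $\bar u\ge1$. It is also nonnegative if $\bar u<1$, since then $2\zeta\ge2\zeta\bar u\ge1-\bar u$. This proves (8).

For $\theta>1/2$, (9) follows from (8). For $\theta\le1/2$, it follows from $\chi\le\max(\psi(0),\psi(\bar u))$.

*Step 3: averaging.* We have $w\le L$ and $w-L(2\theta-1)=2(1/\bar\theta-1)(1-\theta)\ge0$. So (8) gives
$$L(\chi-\zeta)\le w_+(u-\zeta)_+-w(u-\zeta)_-\le w(u-\zeta)+w_-u .$$
Averaging yields $\zeta-\langle\chi\rangle\ge Y/L$. This is at least $Y/5$ when $\bar\theta\ge1/3$.

When $\bar\theta<1/3$, use (9), the bound $(2\theta-1)_+\le\bar\theta w_+$, and (6):
$$\zeta-\langle\chi\rangle\ge(1-3\bar\theta)\zeta+\bar\theta Y\ge(1-2\bar\theta)Y\ge Y/5 .$$
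In both cases, (5), (7) and Lemma 3 give the claim. ∎

For constant $\theta$ there is a sharp bound. It was suggested by the inequality $q(G)\le2|E(G)|/(n-1)+n-2$ for the signless Laplacian spectral radius of a graph [16, 17], of which it is a weighted resolvent analogue.

**Lemma 5.** *If $\theta$ is constant and $g(z)>1$, then $dg/dz\le1/(1-g^{-2})$.*

*Proof.* Here $g=1/\mu$, $dg/dz=s/\mu^2$, and $\delta>0$ because $z\ge g>1>\mu$. Put $\omega=\delta/(1+s)$ and $r=\omega S(mf)$. Lemma 3 gives $\omega f\le1$, so $r\le x$. Also $r\le\omega s=\delta-\omega$.

By (3), $\omega fx=\omega fz-\omega-r$. Expanding $(1-\omega f)(x-r)\ge0$ therefore gives
$$x\ge\omega f(z-r)-\omega\ge\omega f(\mu+\omega)-\omega .$$
Multiply by $m$ and average, to get $z\mu-1\ge(\delta-\omega)(\mu+\omega)-\omega\mu$. Rearranging and applying Cauchy–Schwarz,
$$1+\omega\delta\le(\mu+\omega)^2\le(1+\omega\delta)(\mu^2+\omega/\delta).$$
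So $1/(1+s)\ge1-\mu^2$, that is, $s/\mu^2\le1/(1-\mu^2)$. ∎

Define
$$q(\lambda)=\begin{cases}1-\sigma^2/\lambda^2&\text{if $\theta$ is constant,}\\ \sigma(\lambda-T)/(5\lambda^2)&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Consider model (2) with $\lambda=O(\sigma)$.*

*(i) For arbitrary $\theta$, if $\lambda\ge T+\eta\sigma$, then $(v'\hat u)^2\ge q(\lambda)-o_P(1)$ under every admissible noise.*

*(ii) There is an absolute constant $c_0>0$ with the following property. If $\theta_{\max}=O(\theta_{\min})$ and $\lambda\le(1+c_0\Delta^4-\eta)\sigma$, then $v'\hat u=o_P(1)$ under some admissible noise.*

*Proof.* (i) By Lemma 4 and (3), $\lim_{z\downarrow E}g(z)\le T$. So $h$ is the inverse of $g$ on $(T,\infty)$. Since $dg/dz\le Fg$, Lemmas 4 and 5 give $dh/d\lambda\ge q$ there. In particular, for some constant $c>0$,
$$h(\lambda)\ge E+3c. \tag{10}$$
By Lemma 2 and $A\succeq W$, the leading eigenvalue is $\lambda_{\max}(A)$ with high probability.

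We now differentiate in the signal strength, as in [8, Theorem 2.9]. For fixed $t\in(0,\eta)$,
$$t(v'\hat u)^2\ge\lambda_{\max}(A)-\lambda_{\max}(A-tvv')\ge\int_{\lambda-t}^\lambda q(l)\,dl-o_P(1).$$
Let $t\to0$ slowly.

(ii) Assume $\theta_1=1$, and let $N=\{i:2\theta_i<\bar\theta\}$. For small $\beta\ge0$, let $S^0_{ij}=\beta\theta_i\pi_j$ on $N\times N$, and $S^0_{ij}=0$ elsewhere. Obtain $S$ from $S^0$ by setting $S_{1j}=S_{j1}=\pi_j$ for $j\ne1$.

The row sums of $S^0$ are at most $\beta$. So, uniformly for $z\in[1/2,2]$, its solution is
$$m_i^0(z)=z^{-1}+\beta\pi(N)\theta_i1_{i\in N}\,z^{-3}+O(\beta^2).$$
Let $z_0$ solve $\langle m^0(z_0)\rangle=z_0$. Then $z_0=1+\frac\beta2\pi(N)\langle\theta1_N\rangle+O(\beta^2)$, and
$$g^0(z_0)=1+\tfrac\beta2\pi(N)\big\langle\theta(1-2\theta/\bar\theta)_+\big\rangle+O(\beta^2).$$
Since $\theta_i<1/2$ on $N$, we have $\pi(N)\ge\Delta$, and the last average is at least $\Delta/2$. Taking $\beta$ to be a small absolute multiple of $\Delta^2$ gives $g^0(z_0)\ge1+c_0\Delta^4$.

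Now consider $S$. For $z>E$ we have $m\ge m^0$, so $z>x_1\ge\langle m^0(z)\rangle-\pi_1/z\ge(1-\pi_1)/z$. Hence $E\ge z_0-o(1)$.

For fixed $t>0$, replace the first coordinate of $m^0(z_0+t)$ by $1/t$. The result is a supersolution for $S$ at $z_0+t+o(1)$. As $v_1\to0$, it follows that $g(z_0+2t)\ge g^0(z_0)-o(1)$. Thus $h(\lambda^*)=E+o(1)$ for $\lambda^*=1+c_0\Delta^4-\eta/2$.

By Lemma 2, each of the convex nondecreasing functions $l\mapsto\lambda_{\max}(\pm W+lvv')$ rises by $o_P(1)$ on $[0,\lambda^*]$. The number $(v'\hat u)^2$ is a subgradient of one of them at $l=\pm\lambda\le\lambda^*-\eta/2$. It is therefore $o_P(1)$. ∎

**Corollary 1.** *If $\theta_{\max}=O(\theta_{\min})$, the worst-case threshold in model (2) lies between $\sigma$ and $1.022\sigma$. It is $(1+o(1))\sigma$ if and only if $\Delta\to0$, and in particular whenever $\theta_{\max}\le2\theta_{\min}$.*

We next pass from the eigenvector to the labels.

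**Theorem 2.** *Consider model (2) with $\lambda=O(\sigma)$ and $\theta_{\max}=O(\theta_{\min})$.*

*(i) If $\lambda\ge T+\eta\sigma$, then under every admissible noise, uniformly in $i$,*
$$\mathbb P(\mathrm{sign}\,\hat u_i\ne\ell_i)\le\Phi\Big(-\frac\lambda\sigma\sqrt{q(\lambda)\theta_i/\bar\theta}\Big)+o(1).$$
*For constant $\theta$ the main term is $\Phi(-\sqrt{\lambda^2/\sigma^2-1})$. In that case, this bound and Theorem 1(i) are asymptotic equalities when all variances are maximal.*

*(ii) If $\lambda\le(1-\eta)\sigma$, there is an admissible noise confined to the edges of one node with the following effect. With high probability, the labels of the other nodes coincide, up to a global sign, with independent fair coin flips.*

*Proof.* (i) We use a leave-one-out argument. Let $z=h(\lambda)$, and take $c$ from (10). For $I\subset[n]$, let $W_I$ be the principal submatrix and $R_I(t)=(t-W_I)^{-1}$. Let $\mathcal E_I$ be the event $\|W_I\|\le z-2c$. Then $\mathcal E_{[n]}$ holds with high probability, and $\mathcal E_I\subset\mathcal E_J$ for $J\subset I$. Set $y^I=R_I(z)v_I$ on $\mathcal E_I$, and $y^I=0$ otherwise.

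On $\mathcal E_I$, for $|t-z|\le c$ and $J=I\setminus\{i\}$, the Schur complement formula gives
$$(R_I(t)v_I)_i=R_I(t)_{ii}\Big(v_i+\sum_{j\in J}W_{ij}(R_J(t)v_J)_j\Big),\qquad 0<R_I(t)_{ii}\le1/c . \tag{11}$$
Row $i$ is independent of $W_J$. Moreover $S_{ij}=O(1/n)$, $\mathbb EW_{ij}^4\le\tau^2S_{ij}$ and $|v_i|\asymp n^{-1/2}$. Taking fourth moments in (11), the finite quantity $M_4=\max_{I,j}\mathbb E(y_j^I)^4$ satisfies $M_4\le O(n^{-2})+O(\tau^2)M_4$. Hence $M_4=O(n^{-2})$.

Now let $I=[n]$ and $y=y^J$. The leading eigenvalue is $\hat\lambda=z+o_P(1)$, and $\hat u=\lambda(v'\hat u)R_I(\hat\lambda)v$. So $\hat u_i$ has the sign of the bracket in (11) at $t=\hat\lambda$. On $\mathcal E_J$, the $t$-derivative of this bracket has second moment $O(1/n)$. Integrate over a shrinking deterministic interval around $z$ that contains $\hat\lambda$ with high probability. This shows that the bracket equals
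$$v_i+X+o_P(n^{-1/2}),\qquad X=\sum_{j\in J}W_{ij}y_j .$$

Next, $(y^I)_J=y+y_i^IR_J(z)(W_{ji})_{j\in J}$ on $\mathcal E_I$, and $y^I_i=o_P(1)$. Hence
$$\|y\|^2=\|R_I(\hat\lambda)v\|^2+o_P(1)=\frac1{\lambda^2(v'\hat u)^2}+o_P(1).$$
Given $W_J$, the variable $X$ is a sum of independent centred terms. Its variance is at most $\pi_i\|y\|^2$, since $S_{ij}\le\pi_i$. The fourth moments of the terms sum to at most $\tau^2\sum_jS_{ij}y_j^4=o_P(n^{-2})$. By Lindeberg's theorem, the conditional law of $\sqrt nX$ is within $o_P(1)$, in the Lévy metric, of the centred normal law with the same variance. The bound now follows from Theorem 1(i) and $v_i^2/\pi_i=\theta_i/\bar\theta$.

If $S_{ij}=1/n$ for all $i,j$, then $h(\lambda)=\lambda+1/\lambda$. Comparing $A$ also with $A+tvv'$ gives the classical value $(v'\hat u)^2=1-\lambda^{-2}+o_P(1)$. The variance bound above is then an equality.

(ii) Let $\theta_1=1$ and $W=e_1\xi'+\xi e_1'$, where $\xi_1=0$ and the other $\xi_j=\pm\sqrt{\pi_j}$ have independent fair signs. The Gram matrix of $(v,e_1,\xi)$ is $I+o_P(1)$. In this basis, $A$ acts as $(\lambda)\oplus\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)+o_P(1)$, and it vanishes on the orthogonal complement. So $\hat u$ has coefficient $o_P(1)$ on $v$ and $\pm2^{-1/2}+o_P(1)$ on $\xi$. Since $|v_j|\asymp|\xi_j|$ for $j\ne1$, its signs there are those of $\pm\xi$. ∎

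### K communities

For a proper subset $C\subset[n]$, define
$$T_C^2=\gamma\min_t\sum_{i\notin C}\frac{\theta_i}{t(1-t\theta_i)},\qquad 0<t<1/\max_{i\notin C}\theta_i .$$
In the units of (1), with $B=[n]\setminus C$, this reads $T_C^2=\min_t\sum_B\pi_i/(t(1-t\theta_i))$.

The number $T_C$ is the value of $E$ for the profile that is maximal on $B\times B$ and zero elsewhere. Indeed, let $d$ be a supersolution at $z$, and put $t=\sum_B\pi_id_i/z$. Then $d_i\ge1/(z(1-t\theta_i))$ on $B$, and summing gives $z\ge T_C$. Conversely, take $z=T_C$ and the minimizing $t$. These lower bounds, together with $d_i=1/z$ on $C$, form a supersolution. In particular $T_C\le2\sigma$.

Let $\kappa=\theta_{\min}/\theta_{\max}$ and $\varepsilon=2\kappa-1$. We will use the condition
$$\varepsilon>0,\qquad \|\theta_C\|\le\kappa\varepsilon\,\|\theta_{[n]\setminus C}\| . \tag{12}$$
For constant $\theta$ it says only that $|C|\le n/2$.

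**Lemma 6.** *Let $C\neq\emptyset$ satisfy (12), and let $p_i=\theta_i^21_{i\in C}/\|\theta_C\|^2$. For every admissible profile, $g_p(z)>T_C$ implies $1/F\ge\varepsilon(g_p(z)-T_C)/8$.*

*Proof.* Let $t$ be the minimizer, and put $\bar t=1-t$. Stationarity gives $\sum_B\pi_i(1-2t\theta_i)/(1-t\theta_i)^2=0$. Therefore
$$\frac12\le t\le\frac1{2\kappa},\qquad \sum_B\frac{\pi_i}{1-t\theta_i}=tT_C^2,\qquad \sum_B\frac{\pi_i\theta_i}{(1-t\theta_i)^2}=T_C^2 . \tag{13}$$
It follows that $\varepsilon/(2\kappa)\le\bar t\le1/2$ and $t\bar t\ge\varepsilon/4$. Also $T_C^2\ge4\sum_B\pi_i\theta_i$, so (12) gives $\alpha:=\sum_C\pi_i\theta_i\le\kappa^2\varepsilon^2T_C^2/4$.

Write $g=g_p(z)$, $\rho=T_C^2/g^2<1$, and $z=g(1+b)$, so that $b=\sum_ip_im_ix_i\ge0$. Split the sum defining $\mu$ as $\mu_B+\mu_C$. Then
$$\mu_C\le\alpha/(\kappa g)\le g\bar t/2.$$
Put $x_i^C=\sum_{j\in C}S_{ij}m_j$. By the symmetry of $S$ and $\pi_i\le\pi_j/\theta_j$, both $\sum_B\pi_im_ix_i^C$ and $\sum_C\pi_jm_jx_j$ are at most
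$$H:=\sum_C\frac{\pi_jm_jx_j}{\theta_j}\le\frac{\alpha b}{\kappa^2}\le T_C^2\,b\,\min(\varepsilon t\bar t,\ \kappa^2\bar t^{\,2}). \tag{14}$$

*Step 1: $\mu_B<\nu:=gt(1-b/2)$.* Suppose first that $\mu_B\le\nu$. The number $gb$ is a weighted average of the $x_i$, so $gb\le\mu\le\nu+g\bar t/2$. This gives $b\le(1+t)/(2+t)\le2/3$.

Put $\beta=3\kappa-1/2\le5/2$ and $D=z-\mu_B$. For $i\in B$,
$$\frac{1+t\theta_i/2}{1-t\theta_i}\ge\frac{4+\kappa}{4-2\kappa}\ge\beta,$$
where the last step is $6(1-\kappa)^2\ge0$. Consequently
$$z-\theta_i\mu_B\ge g(1-t\theta_i)(1+\beta b),\qquad D\ge g\bar t\Big(1+\frac{5b}2\Big),\qquad \delta\ge\frac{g\bar t}2(1+5b). \tag{15}$$
Let $\tilde m_i=1/(z-\theta_i\mu_B)\le1/D$. From $x_i\le\theta_i\mu_B+x_i^C$ we obtain
$$m_i-\tilde m_i\le m_ix_i^C/D\qquad(i\in B). \tag{16}$$
Sum (16) with weights $\pi_i$, and use (13)–(15):
$$\mu_B\le\rho\,gt\,\frac{1+\varepsilon b}{1+\beta b}\le\rho\nu<\nu .$$
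The middle inequality holds because $b\le2/3$ implies $(1-b/2)(1+\beta b)\ge1+(2\kappa-5/6)b\ge1+\varepsilon b$.

Thus $\mu_B=\nu$ never occurs on the half-line $\{z:g_p(z)>T_C\}$. Since $\mu_B<\nu$ for large $z$, this inequality holds on the whole half-line, and so do (15) and (16).

*Step 2: $\Gamma\le\rho$.* For $i\in B$, (16) gives
$$\phi_i\le\theta_im_i^2\le\theta_i\tilde m_i^2+\Big(\frac1\delta+\frac1D\Big)\frac{m_ix_i^C}D .$$
For $i\in C$, we have $m_i\min(x_i,\delta)\le2x_i/z$, as is seen separately for $x_i\le z/2$ and $x_i>z/2$. So $\phi_i\le2m_ix_i/(\delta z)$. By (13)–(15) and $\bar t\le1/2$,
$$\Gamma\le\frac\rho{(1+\beta b)^2}+H\Big(\frac1{\delta D}+\frac1{D^2}+\frac2{\delta z}\Big)\le\rho\Big(\frac1{1+2\beta b}+\frac{5\kappa^2b}{1+5b}\Big)\le\rho .$$
The last step uses $5\kappa^2\le2\beta\le5$. Lemma 3 now gives $1/F\ge g\bar t(1-\rho)/4\ge\varepsilon(g-T_C)/8$. ∎

**Theorem 3.** *Let $K\ge2$ and $T_*=\max_kT_{\mathcal C_k}$. Let $\lambda_K(\Omega)$ be the $K$-th leading eigenvalue of $\Omega$.*

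*(i) Suppose that $\theta$ is constant, or that every community satisfies (12) with $\varepsilon$ bounded away from zero. There is a constant $c_1>0$ such that, for every $P$ with $|\lambda_K(\Omega)|\ge T_*+\eta\sigma$ and every admissible noise, with high probability*
$$\|(I-UU')\hat U\|\le1-c_1 .$$

*(ii) Suppose that $\theta_{\max}=O(\theta_{\min})$, $n_{\min}\to\infty$ and $0<\lambda\le T_*-\eta\sigma$. There are a matrix $P$ with $\lambda_K(\Omega)=\lambda$ and an admissible noise such that, with high probability, $\hat U$ vanishes on an entire community. In particular, $\|(I-UU')\hat U\|=1$.*

*Proof.* (i) For a unit vector $y$ in the column space of $U$, the vector $p=(y_i^2)$ is a convex combination of weight vectors from Lemma 6 with $T_C\le T_*$. For constant $\theta$, this is seen by writing the uniform weights on each community as an average over its subsets of size $n_{\min}\le n/2$.

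Put $c=(\varepsilon\eta)^2/4000$ and $\lambda^*=T_*+\eta/2$. If one of these weight vectors had $g(E+c)>\lambda^*$, then Lemma 6 and (3) would give $c\ge(\varepsilon\eta/16)^2/12$, which is false. Since $1/g_p$ is linear in $p$, we get $h_p(\lambda^*)\ge E+c$ for every such $y$.

Let $z=E+c/2$ and $R=(z-W)^{-1}$. With high probability $\|W\|\le E+c/4$, so $0\prec R\preceq(4/c)I$. For each fixed $y$, Lemma 2 gives $\lambda_{\max}(W+\lambda^*yy')>z$ with high probability, that is, $y'Ry>1/\lambda^*$. Applying this on a sufficiently fine net of bounded size shows that
$$Q:=U'RU\succ(T_*+\eta)^{-1}I .$$

Write $\Omega=U\Lambda U'$. The number of eigenvalues of $A$ above $z$ equals the number of eigenvalues of $Q^{1/2}\Lambda Q^{1/2}$ above $1$. By Ostrowski's theorem, the ordered eigenvalues of this matrix are those of $\Lambda$ multiplied by factors of at least $\lambda_{\min}(Q)$. So the count is the number of positive eigenvalues of $\Lambda$. The same argument applies to $-A$. Hence all $K$ leading eigenvalues of $A$ exceed $z$ in magnitude.

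Let $\hat\Lambda$ be their diagonal matrix. Then $(I-UU')\hat U=(I-UU')W\hat U\hat\Lambda^{-1}$, which has norm at most $\|W\|/z\le1-c/12$.

(ii) Let $C$ be a community with $T_C=T_*$. Choose $P$ diagonal, so that $\Omega$ has eigenvalue $\lambda$ on $C$ and eigenvalue $5$ on each other community. Use maximal variances on $B\times B$ and no noise elsewhere. Then $A$ is block diagonal, and its $C$-block has norm $\lambda<2$. By Weyl's inequality, $K-1$ eigenvalues of $A$ are at least $3-o_P(1)$.

Let $y$ be a unit eigenvector of $W$ for its smallest eigenvalue, which is $-T_*+o_P(1)$ by Lemma 2. Let $\Xi$ be an independent diagonal matrix of fair signs. Then $\Omega+\Xi W\Xi$ has the same law as $A$, and
$$\mathbb E[(\Xi y)'\Omega(\Xi y)]\le\max_i\Omega_{ii}\to0 .$$
As $\Omega\succeq0$, Markov's inequality shows that $A$ has an eigenvalue at most $-T_*+o_P(1)$. So with high probability $K$ eigenvalues exceed $\lambda$ in magnitude, and their eigenvectors vanish on $C$. ∎

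**Corollary 2.** *Let $\theta$ be constant with $\gamma\theta_i^2=1$, and let $n_{\min}\to\infty$. The threshold on $|\lambda_K(\Omega)|$ for retaining all $K$ signal directions, in the worst case over $P$ and the noise, is $2\sqrt{n-n_{\min}}$.*

**Example 1 (signed networks).** Let $A_{ij}\in\{0,\pm1\}$ have mean $a\theta_i\theta_j\ell_i\ell_j$, with $\theta_{\max}\le1$. Let the probabilities $\mathbb P(A_{ij}\ne0)\le\theta_i\theta_j$ be otherwise arbitrary. We may take $\gamma=1$ and $\tau=2$. Suppose $\theta_{\max}\le2\theta_{\min}$, $\theta_{\max}\|\theta\|_1\gg\log^4n$, and
$$\frac{a\|\theta\|^2}{\sqrt{\theta_{\max}\|\theta\|_1}}\to r\in(1,\infty).$$
Then nDFA labels each node correctly with probability at least $1/2+c$, for a constant $c>0$, whatever the edge probabilities are.

**Example 2 (less noise can be worse).** Take constant $\theta$, $K$ equal communities and $P\propto I$, with signal eigenvalue $\lambda=r\sigma$ for a fixed $1<r<2\sqrt{1-1/K}$. With maximal variances, all $K$ directions are retained [5]. Now delete the noise on all edges meeting one community. By the semicircle law, the remaining block has order $n$ eigenvalues above $\lambda$. The rows of $\hat U$ on the noiseless community become zero, and nDFA cannot normalize them.

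## Conclusion

We have located the signal strength at which the spectral step of nDFA withstands every noise allowed by DCDFM. For two factions it is within $2.2\%$ of the largest possible row standard deviation $\sqrt{\gamma\theta_{\max}\|\theta\|_1}$, and it equals this value when no degree parameter is below half of $\|\theta\|^2/\|\theta\|_1$. For $K$ communities, under the hypotheses of Theorem 3, it is the largest norm of a noise that avoids one community.

Three questions remain open. When $\Delta$ does not vanish, we have only placed the two-faction threshold between $(1+c_0\Delta^4)\sigma$ and $(1+\Delta/2)\sigma$. For heterogeneous degrees outside condition (12), we have proved only that $T_*$ is a lower bound. Finally, Theorem 3 concerns the eigenspace, and we have not analysed the $K$-means step near that threshold.
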